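# Phantom Layers: Lower Bounds for Structure Amplification on Multi-layer Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

HICODE searches for a hidden layer of communities by weakening the dominant layers and clustering what remains. Earlier analyses show that weakening raises the modularity of the hidden layer. We ask when it makes the hidden layer the modularity *maximizer*. We study the expected network of the multi-layer stochastic block model with background noise, one hidden layer, and $m$ exactly known dominant layers of $k\ge3$ communities each.

HICODE's three reducing methods, applied to the dominant layers, succeed for $m=1$ and fail on sufficiently weak hidden layers for $m=2$. With one freely chosen retention probability per dominant layer, success at every hidden strength is possible exactly when $m\le2$. For $m\ge3$, a phantom layer formed by adding planted labels modulo $k$ always remains.

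Our main result allows arbitrary retention probabilities and arbitrary partitions that do not split the intersection blocks of the dominant layers. Fix the other model parameters and let the hidden layer have strength at most $k^{-41m}$. Any such procedure that keeps a constant fraction of the edges lying outside all dominant communities needs $e^{\Omega(m)}$ rounds, and $k^m+1$ rounds suffice. The lower bound transfers to sampled graphs with $n$ nodes and $\Theta(\log n)$ layers, where it becomes $n^{\Omega(1)}$ rounds.

## 1. Introduction

The links of a social or biological network usually have several causes at once. People meet through work, family and hobbies, and each cause divides the same population into communities in its own way. Modularity (Newman and Girvan, 2004) scores one division at a time, so an algorithm that maximizes it tends to report the strongest division and miss the others.

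He et al. (2018) call the weaker divisions hidden layers and propose HICODE to find them. HICODE detects a partition, thins the edges inside its communities, and runs the detector again. Bao et al. (2020) prove on two-layer block models that weakening one layer raises the modularity of the other. They also show that, without noise, deleting the internal edges of one layer makes the other the best partition with its number of communities. Xin et al. (2021) extend the increase in modularity to three layers, under restrictions on the parameters, and to any number of layers for reducing methods that they call suitable. Wang et al. (2021) develop a local version of the method.

A higher score does not ensure detection, since competing partitions may gain too. The natural strengthening of these theorems is that the hidden layer becomes the maximizer once the other layers have been found and weakened. Several obstacles to modularity maximization are known, including the resolution limit (Fortunato and Barthélemy, 2007) and the overlap gap property (Bhamidi et al., 2026). They do not concern weakening, and we know of no earlier lower bound on the amount of weakening needed.

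In this work we determine how far the strengthening can go. We grant the algorithm exact knowledge of the $m$ dominant layers and an exact maximizer. The model has background noise and $k\ge3$ communities in each dominant layer. As in the earlier analyses, we first work with expected edge counts.

- **Three layers.** Each of HICODE's reducing methods, applied to the two dominant layers, fails on a sufficiently weak hidden layer. Different retention probabilities repair this (Theorems 6 and 7).
- **Four or more layers.** No choice of one retention probability per dominant layer repairs it. A partition independent of every planted layer always outscores a sufficiently weak hidden layer (Theorem 8).
- **Many layers.** One could go on to weaken these unplanted partitions too. Allow any partitions built from intersection blocks of the dominant layers, provided that a constant fraction of the edges outside all dominant communities is kept. Exposing a hidden layer of strength at most $k^{-41m}$ then takes $e^{\Theta(m)}$ rounds (Theorems 9 and 14).

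The last lower bound also holds on sampled graphs in which counting common neighbors recovers the hidden layer exactly (Corollary 15). The obstacle therefore lies in the method.

The proof builds on two existing ideas. The first is that a positive symmetric matrix with only one positive eigenvalue has a conditionally negative definite entrywise logarithm (Bapat, 1988). We need a quantitative variant that tolerates zero entries. The second is to bound approximate factorization norms by duality, as in communication complexity (Razborov, 2003; Linial and Shraibman, 2009). We prove the versions we use. Related work on graphs with no community structure includes Bolla et al. (2013), who characterize simple graphs with a negative semidefinite modularity matrix, and McDiarmid and Skerman (2023), who study graphs of modularity near zero.

Section 2 sets up the model. Sections 3 and 4 treat three and four layers, and Section 5 proves the exponential bound. Section 6 concludes, and Appendix A handles sampled graphs.

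## 2. Preliminary

We first describe the model and the weakening operations, and then express modularity in a form that separates the hidden layer from the rest. Unmarked expectations are uniform. A kernel $M$ acts by $(Mg)(x)=\mathbb E_yM(x,y)g(y)$, and $\langle f,g\rangle=\mathbb E fg$. Products and powers of kernels are entrywise.

### 2.1 Stochastic Block Model

We use the model of Xin et al. (2021), with exactly balanced intersections.

**Definition 1 (Multi-layer stochastic block model).** Let $k\ge3$, $h\ge2$, $\Omega=\mathbb Z_k^m$ and $N=k^m$. Each node has a label $(x,z)\in\Omega\times[h]$, and all labels are equally frequent. Nodes labeled $(x,z)$ and $(y,z')$ are adjacent if at least one of the following independent sources joins them:

- dominant layer $l$, with probability $p_l\in(0,1]$ if $x_l=y_l$;
- the hidden layer, with probability $p_*\in(0,1]$ if $z=z'$;
- background noise, with probability $p_0\in(0,1)$.

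The model has $m+1$ layers, not counting the noise. The noise matters: without it, deleting all edges inside dominant communities would leave only edges of the hidden layer.

We call $x\in\Omega$ a *cell*. It is an intersection block of the dominant layers. Put
$$X_l(x,y)=\mathbf 1[x_l=y_l],\qquad a=\prod_l(1-p_lX_l),\qquad w=1-(1-b)a,$$
where $b=1-(1-p_0)(1-p_*/h)$ is the background density. Note that $b\le w\le1$. With $\theta=p_*/(h-p_*)$, the edge probability is
$$w(x,y)+\theta(1-b)\,a(x,y)\big(h\mathbf 1[z=z']-1\big).\tag{1}$$
The *strength* of the hidden layer is $\varepsilon=\theta(1-b)/b$. When we let $\varepsilon$ become small, we hold $b$ fixed.

A pair of cells is *free* if $x_l\ne y_l$ for all $l$. Let $\nu$ be the uniform distribution on ordered free pairs. Since $k\ge3$, any two cells have a common free partner.

### 2.2 Weakening

**Definition 2 (Round).** A round chooses a partition of $\Omega$ and a retention probability $q_C\in[0,1]$ for each community $C$. It multiplies the weights of the edges inside $C$ by $q_C$.

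After several rounds, the weights between cells $x$ and $y$ have been multiplied by
$$K(x,y)=\prod_{C\ni x,y}q_C,$$
where $C$ ranges over the communities of all rounds. We write $\kappa=\mathbb E_\nu K$. This is the surviving fraction of the edges that lie inside no dominant community.

A weakening is *layerwise* if $K=\prod_lq_l^{X_l}$, with $0^0=1$. Every layerwise weakening has $\kappa=1$. HICODE's three methods are layerwise when applied to the dominant layers:

- **RemoveEdge** uses retention probability $0$.
- **ReduceWeight** uses the ratio of the current outgoing density to the current internal density.
- **ReduceEdge** keeps each internal edge with that same probability, so it has the same expected effect.

### 2.3 Modularity

The *expected network* has weights equal to (1) times $K$, with loops included. The nodes of each label may be divided in arbitrary proportions. All statements before Corollary 15 concern this network. Define
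$$W=wK,\qquad d(x)=\mathbb E_yW(x,y),\qquad D=\mathbb E d,\qquad B(x,y)=W(x,y)-\frac{d(x)d(y)}D.$$
We assume $D>0$. Observe that $B1=0$.

**Definition 3 (Partition, modularity and accuracy).** A partition $\mathcal P$ is a finite family of functions $f_C:\Omega\times[h]\to[0,1]$ that sum to $1$. Here $f_C(x,z)$ is the share of label $(x,z)$ placed in community $C$.

The modularity $Q(\mathcal P)$ is the fraction of weight inside communities, minus the sum of the squared fractions of total degree that the communities hold. Its supremum is $Q^*$. We call $\mathcal P$ *$\zeta$-optimal* if $Q(\mathcal P)\ge Q^*-\zeta$, and *optimal* if this holds with $\zeta=0$.

Assign distinct, possibly empty, communities $C_z$ to the hidden labels $z$. A node with hidden label $z$ is correctly placed if it lies in $C_z$. The *accuracy* of $\mathcal P$ is the largest fraction of correctly placed nodes over all assignments.

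The hidden layer has accuracy $1$, and guessing gives $1/h$. We write $\bar f_C(x)=\mathbb E_zf_C(x,z)$. We also use the fact that a function $g\ge0$ on $s$ points satisfies
$$\operatorname{Var}g\le(1-1/s)\,\mathbb Eg^2,\tag{2}$$
with equality exactly when $g$ is supported on at most one point. This is just $(\sum g)^2\ge\sum g^2$.

**Lemma 4.** Let $Q_0(\mathcal P)=D^{-1}\sum_C\langle\bar f_C,B\bar f_C\rangle$.

1. We have $Q\le Q_0+\varepsilon$, and $Q=Q_0$ if no $f_C$ depends on $z$. The hidden layer has modularity at most $\varepsilon$.
2. If $B$ is negative semidefinite, the hidden layer is optimal.
3. If $W=b-c\mathbf 1[x=y]$ with $c\ge0$, the hidden layer is the only optimal partition.

**Proof.** The second term of (1) averages to zero over $z'$, so it does not affect degrees. With $U=(1-b)aK$, we obtain
$$Q=Q_0+\frac\theta D\,\mathbb E_{x,y}\Big[U(x,y)\sum_C\operatorname{Cov}_z\big(f_C(x,z),f_C(y,z)\big)\Big].$$
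A covariance is at most the mean of the two variances. By (2) and $\sum_Cf_C^2\le1$, the inner sum is therefore at most $1-1/h$. The hidden layer attains this value for every $(x,y)$, and it has $Q_0=0$. Together with $U\le(1-b)W/b$, this proves the first two parts.

In the third part, degrees are constant and $B$ acts as $-c/N$ on functions of mean zero. So $B$ is negative semidefinite. On free pairs $K=1$ and $U=1-b$, so an optimal partition must attain $1-1/h$ on every free pair.

Equality forces each $f_C(x,\cdot)$ to be zero or the indicator of one point. It also forces $f_C(x,\cdot)-f_C(y,\cdot)$ to be constant, and hence zero. Since free pairs connect $\Omega$, the partition is the hidden layer. ∎

### 2.4 Phantom Layers

For nonempty $T\subseteq[m]$, let $\Lambda_T$ group the nodes by $\sum_{l\in T}x_l \bmod k$. If $|T|=1$, this is a dominant layer. If $|T|\ge2$, it is statistically independent of each planted layer, and we call it a *phantom layer*. For $|T|=2$ it is a Latin square.

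For a layerwise weakening, put
$$t_l=1-q_l,\quad s_l=1-q_l(1-p_l),\quad \alpha_l=\frac{t_l}{k-t_l},\quad\beta_l=\frac{s_l}{k-s_l},\quad r=(1-b)\prod_l\frac{k-s_l}{k-t_l}.$$
Then $0<r\le1-b$. Define
$$\lambda_T=\frac{(-1)^{|T|}}{1-r}\Big(\prod_{l\in T}\alpha_l-r\prod_{l\in T}\beta_l\Big),\qquad\lambda=\max_{T\ne\emptyset}\lambda_T.\tag{3}$$

**Lemma 5.** After a layerwise weakening, $Q(\Lambda_T)=(1-1/k)\lambda_T$. If $\lambda>0$, every $\zeta$-optimal partition has accuracy at most
$$\frac1h+\frac1k+\frac{\varepsilon+\zeta}\lambda.$$

**Proof.** Let $E_T$ consist of the functions that depend only on the coordinates in $T$ and have mean zero in each of them. These spaces decompose $\mathbb R^\Omega$ orthogonally, and $\dim E_T=(k-1)^{|T|}$.

On one coordinate, $1-tX_l$ has eigenvalue $1-t/k$ on constants and $-t/k$ on their orthogonal complement. Since
$$W=\prod_l(1-t_lX_l)-(1-b)\prod_l(1-s_lX_l),$$
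the kernel $B/D$ has eigenvalue $\lambda_T$ on $E_T$ for $T\neq\emptyset$. The centered indicators of the communities of $\Lambda_T$ lie in $E_T$, and their squared norms sum to $1-1/k$. This proves the first claim.

A $\zeta$-optimal partition therefore satisfies
$$(1-1/k)\lambda-\zeta\le Q\le\lambda\sum_C\|\bar f_C\|^2+\varepsilon.$$
In cell $x$, the largest community holds a share of at least $\sum_C\bar f_C(x)^2$. Its correctly placed nodes make up at most $1/h$ of the cell. So the accuracy is at most $1/h+1-\sum_C\|\bar f_C\|^2$, and the claim follows. ∎

## 3. Lower Bound on Three-layer Stochastic Block Model

Let $m=2$, and let $w_{ij}$ be the value of $w$ when $(X_1,X_2)=(i,j)$. An edge generated by both layers is counted only once, which gives
$$w_{00}w_{11}-w_{10}w_{01}=-(1-b)p_1p_2<0.\tag{4}$$
We first record what layerwise weakening can achieve.

**Theorem 6.** Let $m\le2$ and $q_l=b/(b+(1-b)p_l)$. For every $\varepsilon>0$, the hidden layer is the only optimal partition. For $m=1$, the same holds after any of HICODE's three methods.

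**Proof.** For $m=1$, this $q_1$ is the value used by ReduceEdge and ReduceWeight, and it gives $W=b$. RemoveEdge gives $W=b-b\mathbf 1[x=y]$. For $m=2$, we have $W=b$ off the diagonal. On the diagonal, $W=b\,w_{00}w_{11}/(w_{10}w_{01})<b$ by (4). Lemma 4 applies in each case. ∎

For $m=2$, HICODE's methods use other retention probabilities, and they fail.

**Theorem 7.** Let $m=2$.

1. After RemoveEdge on both dominant layers, $\lambda=(k-1)^{-2}$. The Latin square $\Lambda_{\{1,2\}}$ has modularity $1/(k(k-1))$ and is $\varepsilon$-optimal.
2. After any finite sequence of ReduceEdge or ReduceWeight steps on the dominant layers, $\lambda$ is positive and does not depend on $\varepsilon$.

In both cases, optimal partitions have accuracy at most $1/h+1/k+\varepsilon/\lambda$.

**Proof.** For RemoveEdge, (3) gives $\lambda_T=(-1/(k-1))^{|T|}$, so only $E_{\{1,2\}}$ contributes positively. Hence, by (2),
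$$Q_0\le\lambda\sum_C\mathbb E_{x_2}\operatorname{Var}_{x_1}\bar f_C\le(1-1/k)\lambda.$$
The first part now follows from Lemmas 4 and 5.

For the second part, let $\pi$ be the law of $(X_1,X_2)$ on an edge drawn in proportion to its current weight. Layer $l$ has modularity $\pi(X_l=1)-1/k$. Initially both modularities are positive, by (3).

Positive retention probabilities do not change the odds ratio of $\pi$. So (4) gives, at every stage,
$$\pi(X_1=1\mid X_2=0)>\pi(X_1=1\mid X_2=1).$$
Consider a step on layer 2. If that layer has modularity zero, the step does nothing. If its modularity is positive, the step lowers $\pi(X_2=1)$ to $1/k$ and preserves the law of $X_1$ given $X_2$. It therefore strictly raises the modularity of layer 1. Steps on layer 1 are symmetric.

By induction, both modularities stay nonnegative and at least one is positive. The steps depend only on $W$, and thus not on $\varepsilon$. Lemma 5 gives the accuracy bound. ∎

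The second part is the amplification effect of Xin et al. (2021) acting on the wrong target: weakening one dominant layer revives the other.

For an example within their standing assumptions, take $k=4$, $h=10$, $p_*=0.05$, $p_0=1/2$ and any $p_1,p_2\ge0.05$. After RemoveEdge, the hidden layer has modularity below $0.005$, while the Latin square has modularity $1/12$. Every optimal partition has accuracy below $0.4$.

## 4. Lower Bound on Four-layer Stochastic Block Model

With a third dominant layer, tuning no longer helps. The signs in (3) alternate, so suppressing the phantoms made of two layers leaves one made of three. The argument applies to any larger number of layers as well.

**Theorem 8.** Let $m\ge3$, $p=\min(p_1,p_2,p_3)$ and
$$\lambda_0=\frac{b(1-b)p^3}{16k^3}\prod_{l=1}^m\Big(1-\frac{p_l}k\Big).$$
After every layerwise weakening, some phantom layer $\Lambda_T$ with $|T|\in\{2,3\}$ has modularity at least $(1-1/k)\lambda_0$. Optimal partitions have accuracy at most $1/h+1/k+\varepsilon/\lambda_0$.

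**Proof.** Order the first three layers so that $q_3\ge q_1,q_2$. By Lemma 5, it suffices to show that $\mu=\max(\lambda_{\{1,2\}},\lambda_{\{1,2,3\}})$ is at least $\lambda_0$. The definitions give
$$\beta_l\ge\frac{p_l}k,\qquad\beta_l-\alpha_l\ge\frac{q_lp_l}k,\qquad\frac{k-s_l}{k-t_l}=1-\frac{q_lp_l}{k-1+q_l}\ge\max\Big(1-\frac{p_l}k,\,1-q_l\Big).$$
In particular, $r\ge(1-b)\prod_l(1-p_l/k)$.

Suppose that $q_3\ge b/8$. By (3),
$$(1-r)\big(\alpha_3\lambda_{\{1,2\}}+\lambda_{\{1,2,3\}}\big)=r\beta_1\beta_2(\beta_3-\alpha_3).$$
Since $0\le\alpha_3\le1$, we get $\mu\ge rq_3p^3/(2k^3)\ge\lambda_0$.

Otherwise $q_1,q_2<b/8$. We have $\alpha_l/\beta_l\ge(1-q_l)^2$, so $\alpha_1\alpha_2\ge(1-b/2)\beta_1\beta_2$. Since $r\le1-b$,
$$\lambda_{\{1,2\}}\ge\frac b2\beta_1\beta_2\ge\frac{bp^2}{2k^2}\ge\lambda_0.\qquad∎$$

By Theorems 6 and 8, layerwise weakening can expose hidden layers of every strength exactly when the model has at most three layers.

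## 5. Lower Bound on Multi-layer Stochastic Block Model

We now allow all rounds of Definition 2. They may weaken phantoms, intersections of layers, or partitions designed with full knowledge of the parameters.

Throughout this section, fix $k\ge3$, $h\ge2$, $p\in(0,1]$ and $b\in(0,1)$. Assume that $p_l\ge p$ for all $l$ and that $m$ is sufficiently large in terms of these four constants. Put
$$\delta=\exp\Big(-\frac{pm}{120k}\Big).$$

**Theorem 9.** After any sequence of at most $1/\delta$ rounds, the following hold.

1. If $\kappa\ge\delta$, some partition that ignores the hidden labels has modularity at least $N^{-38}/2$.
2. If $\varepsilon\le N^{-41}$, every $N^{-41}$-optimal partition has accuracy at most $1-\kappa/4+h^2\delta$.

The idea is to take logarithms, which turns the rounds into a sum of simple kernels. If almost no community structure is left in $W$, then $\ln W$ is simple too. Few rounds would then make $\ln w$ simple, and we show that it is not. Simplicity is measured by a standard norm.

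**Definition 10 (Factorization norm).** For a kernel $F$, let $\gamma(F)$ be the infimum of $\max_x|u_x|\cdot\max_y|v_y|$ over Euclidean vectors with $F(x,y)=u_x\cdot v_y$.

Direct sums and tensor products give $\gamma(F+F')\le\gamma(F)+\gamma(F')$ and $\gamma(FF')\le\gamma(F)\gamma(F')$. Expanding in coordinates and applying Cauchy–Schwarz gives
$$|\mathbb E[FM]|\le\gamma(F)\,\|M\|_{\rm op}.\tag{5}$$

Write $\psi=-\ln w$. Let $Z=(1-1/k)^m\ge1/N$ be the fraction of pairs that are free. For $S\subseteq\Omega$, let $\kappa(S)=\mathbb E_\nu[K(x,y)\mathbf 1_S(x)\mathbf 1_S(y)]$.

### 5.1 Successful Weakening Gives a Short Factorization

**Lemma 11.** Let $K$ come from $R\ge1$ rounds, and let $S\subseteq\Omega$. Suppose that all eigenvalues of the ordinary matrix $(B(x,y))_{x,y\in S}$ are at most $\xi=N^{-36}$. Then there are a $\{0,1\}$-valued kernel $\chi$ and a kernel $\tilde\psi$ such that
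$$\gamma(\chi)\le2,\qquad\gamma(\tilde\psi)\le33R\ln N,\qquad\mathbb E_\nu\chi\ge\kappa(S)-3N^{-2},$$
and $|\psi-\tilde\psi|\le2N^{-2}$ wherever $\chi=1$.

**Proof.** We may assume that $N\ge\max(9,1/b)$.

*Step 1: discard cells of small degree.* Let $S'=\{x\in S:d(x)\ge N^{-4}\}$. Since
$$d(x)\ge bZ\,\mathbb E_\nu[K\mid x]\ge N^{-2}\,\mathbb E_\nu[K\mid x],$$
we have $\kappa(S')\ge\kappa(S)-2N^{-2}$.

For $x\in S'$, put $\sigma_x=d(x)/\sqrt D$ and $\rho_x=\sqrt{\sigma_x^2+\xi}$. From $d(x)\le1$ and $d(x)/N\le D\le1$, we get
$$\sigma_x\le\sqrt N,\qquad N^{-4}\le\rho_x\le\sqrt{2N}.$$

*Step 2: embed the cells in a sphere.* The matrix $\xi I-B$ on $S'$ is positive semidefinite. Its diagonal entries are $\rho_x^2-W(x,x)$, and raising them to $\rho_x^2$ keeps it positive semidefinite. So there are unit vectors $u_x$ with
$$\rho_x\rho_y\,u_x\cdot u_y=\sigma_x\sigma_y-W(x,y)\qquad(x\ne y).$$
Let $H(x,y)=|u_x-u_y|^2/4\in[0,1]$. For $x\neq y$, we have $2\rho_x\rho_yH-W=\rho_x\rho_y-\sigma_x\sigma_y$, and therefore
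$$0\le2\rho_x\rho_yH(x,y)-W(x,y)\le2\sqrt{N\xi}+\xi\le N^{-17}.\tag{6}$$

*Step 3: exclude pairs of tiny weight.* Join $x,y\in S'$ when $H(x,y)<N^{-7}$. Set $\chi(x,y)=1$ exactly when $x$ and $y$ lie in $S'$ and in different connected components. The kernels "both in $S'$" and "in the same component" each have norm at most $1$, so $\gamma(\chi)\le2$.

For distinct cells in the same component, the triangle inequality for $\sqrt H$ gives $H\le N^{-5}$. Then $W\le4N^{-4}$ by (6), so $K\le W/b\le N^{-2}$. It follows that
$$\mathbb E_\nu\chi\ge\kappa(S')-N^{-2}\ge\kappa(S)-3N^{-2}.$$

*Step 4: take logarithms.* Suppose that $\chi(x,y)=1$. Then $2\rho_x\rho_yH\ge2N^{-15}$, so (6) gives
$$W\ge N^{-15},\qquad0\le\ln(2\rho_x\rho_yH)-\ln W\le N^{-2}.$$
In particular, every weakened community containing both $x$ and $y$ has $q_C\ge N^{-15}$. On such pairs, $\psi=-\ln W-\varphi$, where
$$\varphi(x,y)=\sum_{C:\,q_C\ge N^{-15}}\ln(1/q_C)\,\mathbf 1_C(x)\mathbf 1_C(y).$$
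Each cell lies in $R$ of the weakened communities. The vectors $\big(\sqrt{\ln(1/q_C)}\,\mathbf 1_C(x)\big)_C$, indexed by the terms of this sum, thus show that $\gamma(\varphi)\le15R\ln N$.

Define $\tilde\psi$ to be zero outside $S'\times S'$, and on $S'\times S'$ put
$$\tilde\psi=-\ln(2\rho_x\rho_y)+\sum_{i=1}^{N^9}\frac{(1-H)^i}i-\varphi.$$
The sum truncates the series for $-\ln H$. Where $\chi=1$, the omitted tail is at most $1/(N^9H)\le N^{-2}$. Hence $|\psi-\tilde\psi|\le2N^{-2}$ there.

Finally, $1-H=(1+u_x\cdot u_y)/2$ has norm at most $1$, and so do its powers. Since $|\ln\rho_x|\le4\ln N$,
$$\gamma(\tilde\psi)\le(\ln2+8\ln N)+(1+9\ln N)+15R\ln N\le33R\ln N.\qquad∎$$

### 5.2 The Model Has No Short Factorization

**Lemma 12.** Let $\chi$ be $\{0,1\}$-valued, with $\gamma(\chi)\le2$ and $\mathbb E_\nu\chi\ge\delta/2$. If $|\psi-\tilde\psi|\le2N^{-2}$ wherever $\chi=1$, then $\gamma(\tilde\psi)>33\delta^{-1}\ln N$.

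**Proof.** Suppose not. Let $\psi_0=\ln(1/b)$ and $j=\lceil2/p\rceil\le3/p$, and put
$$F=\chi\,(\psi/\psi_0)^j,\qquad\tilde F=\chi\,(\tilde\psi/\psi_0)^j.$$
The function $a\mapsto-\ln(1-(1-b)a)$ is convex, so $0\le\psi/\psi_0\le a$. On free pairs, $\psi/\psi_0=1$. Thus $|F-\tilde F|=O(N^{-2})$ everywhere, and
$$\gamma(\tilde F)\le2\,(33\ln N/\psi_0)^j\,e^{m/(40k)}.\tag{7}$$
Since $(1-p)^{2j}\le e^{-4}<1/32$, we also have
$$\mathbb EF^2\le\mathbb Ea^{2j}\le\Big(1-\frac1k+\frac1{32k}\Big)^m\le Z\,e^{m/(16k)}.\tag{8}$$

We test $F$ against $\Phi=Z^{-1}\prod_l(1-X_l)$, the density of $\nu$. On the one hand,
$$\mathbb E[F\Phi]=\mathbb E_\nu\chi\ge\delta/2.$$

On the other hand, $\Phi$ has eigenvalue $(-1/(k-1))^{|T|}$ on $E_T$. Write $\Phi=\Phi_{\rm lo}+\Phi_{\rm hi}$, where $\Phi_{\rm lo}$ is the part acting on the spaces with $|T|\le m/(2k)$. Summing squared eigenvalues and applying the Chernoff bound gives
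$$\mathbb E\Phi_{\rm lo}^2=\sum_{s\le m/(2k)}\binom ms(k-1)^{-s}=\frac1Z\Pr\Big[\mathrm{Bin}(m,1/k)\le\frac m{2k}\Big]\le\frac{e^{-m/(8k)}}Z.$$
By (8) and Cauchy–Schwarz, $|\mathbb E[F\Phi_{\rm lo}]|\le e^{-m/(32k)}$.

Because $k\ge3$, we have $\|\Phi_{\rm hi}\|_{\rm op}\le2^{-m/(2k)}$. Also $\mathbb E\Phi_{\rm hi}^2\le1/Z\le N$. Apply (5) to $\tilde F$ and Cauchy–Schwarz to $F-\tilde F$. This gives
$$|\mathbb E[F\Phi_{\rm hi}]|\le\gamma(\tilde F)\,2^{-m/(2k)}+O(N^{-3/2}).$$
Combining these estimates with (7),
$$\frac\delta2\le e^{-m/(32k)}+O(m^j)\,e^{m/(40k)}\,2^{-m/(2k)}+O(N^{-3/2}).$$
Each term on the right is $o(e^{-m/(120k)})$, whereas $\delta\ge e^{-m/(120k)}$. This is a contradiction for large $m$. ∎

### 5.3 The Maximizer Misses the Hidden Layer

Together, the two lemmas find competing structure inside every set of cells that keeps enough free edges.

**Lemma 13.** After at most $1/\delta$ rounds, every $S\subseteq\Omega$ with $\kappa(S)\ge\delta$ supports a function $g:\Omega\to[-1,1]$ with $\langle g,Bg\rangle\ge N^{-38}$.

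**Proof.** For large $m$, we have $\delta-3N^{-2}\ge\delta/2$. By Lemmas 11 and 12, the matrix $(B(x,y))_{x,y\in S}$ has an eigenvalue greater than $N^{-36}$. Scale a corresponding eigenvector so that its largest absolute entry is $1$, and extend it by zero to obtain $g$. Then
$$\langle g,Bg\rangle=N^{-2}\sum_{x,y}g(x)B(x,y)g(y)\ge N^{-38}.\qquad∎$$

**Proof of Theorem 9.** For the first part, apply Lemma 13 with $S=\Omega$. The partition with shares $(1+g)/2$ and $(1-g)/2$ has modularity $\langle g,Bg\rangle/(2D)\ge N^{-38}/2$.

For the second part, let $\mathcal P$ be $N^{-41}$-optimal and fix any assignment $z\mapsto C_z$. Call $z$ *present* at cell $x$ if $\bar f_{C_z}(x)\ge1/N$. For $z\ne z'$, let $S_{zz'}$ be the set of cells at which both are present. We claim that $\kappa(S_{zz'})<\delta$.

Otherwise, take $g$ supported on $S_{zz'}$ from Lemma 13. Form two partitions that ignore the hidden labels. Their shares are $\bar f_C$, except that $C_z$ has share $\bar f_{C_z}\pm g/N$ and $C_{z'}$ has share $\bar f_{C_{z'}}\mp g/N$. All shares are nonnegative because both labels are present on the support of $g$.

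The linear terms cancel when we average the two modularities. By Lemma 4, the average is
$$Q_0(\mathcal P)+\frac{2\langle g,Bg\rangle}{DN^2}\ge Q^*-2N^{-41}+2N^{-40}>Q^*.$$
This is impossible, which proves the claim.

Call a pair of cells *good* if at most one label is present at both. By the claim and $K\le1$,
$$\nu(\text{good})\ge\kappa-h^2\delta/2.$$
In a good pair, the numbers of absent labels at the two cells sum to at least $h-1$. Both marginals of $\nu$ are uniform, so the mean number of absent labels per cell is at least $\frac{h-1}2(\kappa-h^2\delta/2)$.

Each absent label leaves at least a $1/h-1/N$ share of its cell misplaced. The total misplaced fraction is therefore at least
$$\frac{h-1}{2h}\Big(\kappa-\frac{h^2\delta}2\Big)-\frac hN\ge\frac\kappa4-h^2\delta.\qquad∎$$

### 5.4 Tightness and Sampled Networks

Exponential growth is the correct order for the number of rounds, and some condition on $\kappa$ is necessary.

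**Theorem 14.** For every $\varepsilon>0$:

1. Some sequence of $N+1$ rounds with $\kappa=1$ makes the hidden layer the only optimal partition.
2. Some single round with $\kappa=2/N$ makes the hidden layer optimal.

**Proof.** Split the edges of the complete graph on $\Omega$ into $N$ matchings, and use one round for each. A matched pair $\{x,y\}$ is a community with retention probability $b/w(x,y)$. Unmatched cells are left unchanged. A last round removes the edges inside single cells. Then $W=b-b\mathbf 1[x=y]$ and $\kappa=1$, and Lemma 4 proves the first part.

For the second part, apply RemoveEdge to the partition consisting of one cell $x_0$ and its complement. Then $\kappa=2/N$. For any $g$, let $g'$ be its mean over the other cells, weighted by $W(x_0,\cdot)$. We have
$$\langle g,Bg\rangle=D\,g(x_0)g'-D\Big(\frac{g(x_0)+g'}2\Big)^2\le0,$$
so Lemma 4 applies again. ∎

For a sampled graph, we treat the dominant labels as given and let the rounds depend on the sample.

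**Corollary 15.** Let $\varepsilon=N^{-41}$, and let $n\in[N^{200},2N^{200}]$ be a multiple of $Nh$. Thus $m=\Theta(\log n)$ and $1/\delta=n^{\Omega(1)}$. With probability tending to $1$ as $m\to\infty$, the sampled graph has both of the following properties.

1. Simultaneously for all sequences of at most $1/\delta$ rounds, every modularity maximizer of the reweighted graph has accuracy at most $1-\kappa/4+h^2\delta$.
2. Given the dominant labels and the parameters, counting common neighbors recovers the hidden layer exactly.

For any one sequence chosen before the deletion coins are tossed, the accuracy bound also holds with probability tending to $1$ when edges are randomly deleted instead of reweighted.

## 6. Conclusion

Raising the modularity of a hidden layer is much easier than making it the maximizer. In the noisy model studied here, HICODE's methods expose hidden layers of every strength only with two layers. Tuned layerwise weakening reaches three layers and no more. With many layers and an exponentially weak hidden layer, weakening unions of cells takes exponentially many rounds unless it discards almost all free edges.

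Two questions remain open. Theorem 9 covers a run of HICODE only while the weakened partitions are unions of cells, and we do not know whether splitting cells can help. We have also not optimized the exponent $41$, and the number of rounds needed for stronger hidden layers is undetermined.

## Appendix A.

**Proof of Corollary 15.** We compare sample and expected modularity uniformly over partitions, following the approach of Bickel and Chen (2009). Let $A$ be the adjacency matrix, let $P_{uv}$ be the probability (1), and put $\tau=\sqrt{\ln n/n}$.

*Concentration.* Fix a partition of the nodes and two cells $x,y$. Sum $A_{uv}-P_{uv}$ over distinct nodes $u\in x$ and $v\in y$ that lie in a common community. This is a sum of at most $n^2/2$ independent centered variables, each with range of length at most $2$. By Hoeffding's inequality, its absolute value exceeds $2\tau n^2$ with probability at most $2n^{-4n}$.

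Similarly, the number of neighbors of one node in one cell deviates from its mean by more than $2\tau n$ with probability at most $2n^{-8}$. Take a union bound over at most $n^n$ partitions and all nodes and cells. With probability tending to $1$, none of these deviations occurs.

The kernel $K$ lies in $[0,1]$ and is constant on each pair of cells. Put $\eta=3N^2\tau$, which also absorbs the loops. For every $K$ and every partition, the internal weight, summed over ordered pairs, is within $\eta n^2$ of its value in the expected network. Every degree is within $\eta n$ of its value there.

The internal fraction of weight therefore changes by at most $2\eta/D$. The vector of degree fractions changes by at most $2\eta/D$ in $\ell_1$, so its sum of squares changes by at most $4\eta/D$.

The first claim is trivial if $\kappa<\delta$. Otherwise $D\ge bZ\kappa\ge N^{-3}$. Sample and expected modularities then differ by at most $6\eta/D\le N^{-90}$.

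*Rounding.* Given a partition of the expected network, place the nodes independently according to their shares. This changes the modularity in the expected network, on average, only through the $n$ diagonal terms. Each is at most $N/(Dn^2)$ in absolute value, so the total change is at most $N^{-90}$.

Every sample maximizer is thus $3N^{-90}$-optimal in the expected network, and Theorem 9 applies. For random deletion, condition on $A$ and apply the same Hoeffding bounds to the deletion coins. This at most doubles $\eta$.

*Recovery.* Given nodes $u\ne v$ with hidden labels $z,z'$, choose a cell that forms a free pair with each of their cells. Their number of common neighbors in that cell is a sum of $n/N$ independent indicators. By (1), its mean is
$$\frac nN\,b^2\Big(1+\varepsilon^2\big(h\mathbf 1[z=z']-1\big)\Big).$$
The two possible means differ by $hb^2nN^{-83}$, which exceeds $4\tau n$ for large $m$. By Hoeffding's inequality, all these counts are within $2\tau n$ of their means with probability tending to $1$. Comparing each count with the midpoint of the two means decides whether $z=z'$. ∎
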